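# Sharp Problem Reduction for Conservative Sparsification

Claude

*Autonomous unpublished manuscript*

***Abstract*— Conservative Sparsification (CS) deletes chosen links from a Gaussian information matrix, minimising the Kullback-Leibler divergence among consistent approximations. Vial, Durrant-Whyte and Bailey stated that this problem can always be solved on the Markov blanket of the deleted links. We show that this fails on a five-state loop, and replace it with a necessary and sufficient condition. A set of states gives an exact reduction for every information matrix with a given graph if and only if it contains every atom of the clique separator decomposition that holds a deleted link. We also give an approximate reduction for arbitrary graphs. If the condition number is at most $\kappa$, a neighbourhood of radius $O(\sqrt\kappa\log(\kappa m/\epsilon))$ is within $\epsilon\le 1/8$ of the optimal divergence, where $m$ counts the states within distance $\sqrt{2\kappa}$ of the deleted links. Loops show that the order $\sqrt\kappa\log(1/\epsilon)$ is necessary as $\epsilon\to0$, for each $\kappa\ge5$.**

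## I. Introduction

An information filter is efficient only while its information matrix has few links. Marginalisation creates links, so a long-running filter must eventually delete some, and careless deletion makes the estimate overconfident. Conservative Sparsification (CS), introduced by Vial, Durrant-Whyte and Bailey [1], finds the closest consistent approximation by solving a convex program.

That program involves the whole matrix. The main theoretical claim of [1] is that it can be reduced. Theorem 1 of [1] states that a reduced problem on a subset of the states gives the global optimum whenever it is feasible. Theorem 2 of [1] states that it is feasible whenever the subset contains the Markov blanket of the deleted links. Neither statement holds for general graphs.

This paper determines which reductions are valid. For each graph and set of deleted links there is a unique smallest set of states that is exact for all information matrices with that graph. We call it the *sparsification hull*, and it can be computed from the graph in polynomial time. For chordal graphs it lies inside the Markov blanket and can be much smaller. For a loop it is the whole loop.

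Since the hull can be large, we also bound the error of reducing to a neighbourhood of the deleted links. The error decays exponentially in the radius, at a rate set by the condition number. For graphs of bounded degree, the radius needed is independent of the number of states. As in [1], the links to delete are taken as given, and the cost of forming the marginal on the chosen states is not addressed.

Section II reviews related work. Section III formulates the problem and describes both reductions. Section IV examines a loop, which supplies the counterexamples and lower bounds. The formal statements and proofs are in the Appendix.

## II. Background and Related Work

This section covers sparsification in estimation, and then the two bodies of theory used in the proofs.

### A. Consistent Sparsification

The Sparse Extended Information Filter of Thrun et al. [2] removes weak links but can be overconfident. Walter et al. [3] retain consistency by discarding some motion information. After [1], Huang et al. [4] selected links through a consistent $\ell_1$-regularised program. Carlevaris-Bianco and Eustice [5] built conservative tree approximations for node removal, and Vallvé et al. [6] optimised factors on the Markov blanket of a removed node. Dagan and Ahmed [7] avoid optimisation by deflating a sparse approximation. We know of no earlier characterisation of the sets on which the CS problem can be solved exactly.

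### B. Sparse Positive Semidefinite Cones

For a graph $G=(V,E)$, let $\mathcal P(G)$ be the cone of real positive semidefinite matrices that vanish at all non-adjacent pairs of distinct vertices. Matrices on subgraphs are padded with zeros. A nonzero matrix is *extreme* if it spans an extreme ray of the cone. Every member of $\mathcal P(G)$ is a finite sum of extreme matrices.

A set $A\subseteq V$ is *prime* if $G[A\setminus K]$ is connected or empty for every clique $K$, including $K=\emptyset$. The maximal prime sets are the *atoms* of $G$. They can be found in $O(|V||E|)$ time [8], [9], and in a chordal graph they are the maximal cliques [10]. Clique separators also govern the collapsibility of graphical models [11].

Agler et al. [12] showed that extreme matrices of chordal graphs have rank one. Helton et al. [13] and Laurent [14] studied the ranks that occur for other graphs, using the fact that the cone splits along a clique separator. That fact gives the sufficiency half of our exact reduction. Necessity needs a converse, Theorem 1 below, which we have not found in the literature. Its proof uses edge contraction, a standard device in matrix completion [15]. Cycles are the classical obstruction in this theory; see Blekherman and Shu [16] for quantitative results.

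### C. Decay Estimates

Demko et al. [17] proved that the inverse of a sparse positive definite matrix decays over a length of order $\sqrt\kappa$. Shin et al. [18] proved decay of sensitivity for graph-structured nonlinear programs, under second-order sufficiency and linear independence of the active constraints. CS has a semidefinite constraint that couples all the states, and we assume no such regularity. We borrow two tools from the theory of Schrödinger operators instead: the IMS localisation formula [19] and the exponential weights of Combes and Thomas [20].

## III. Reducing Conservative Sparsification

### A. Problem Statement

Let $Y\succ0$ be an $n\times n$ information matrix and let $\Sigma=Y^{-1}$. We say that $Y$ *has graph* $G=(V,E)$ if its nonzero off-diagonal entries are exactly those on $E$. Each vertex is one scalar state. Let $\mathcal I\subseteq E$ be the nonempty set of links to delete, and let $V_0$ be their endpoints.

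The CS problem of [1] is to minimise the Kullback-Leibler divergence
$$f(X)=\tfrac12\big(\operatorname{tr}(\Sigma X)-\log\det(\Sigma X)-n\big)\tag{1}$$
subject to
$$X\in\mathcal P(G-\mathcal I),\qquad 0\prec X\preceq Y.\tag{2}$$
In terms of the discarded information $D=Y-X$, the constraints say that $D\in\mathcal P(G)$, that $D$ agrees with $Y$ on $\mathcal I$, and that $D\prec Y$.

The matrix $\lambda_{\min}(Y)I$ is feasible, and $f$ is strictly convex with compact sublevel sets. There is therefore a unique minimiser $X^*$. Its value is denoted $\operatorname{opt}(Y)$.

### B. Problem Formulation on a Subset

Let $V_0\subseteq S\subseteq V$ and $R=V\setminus S$. Put
$$C=Y_{SR}Y_{RR}^{-1}Y_{RS},\qquad \tilde Y=Y_{SS}-C.$$
The *reduced problem* of [1] minimises (1) for the marginal $\tilde Y$ over $0\prec\tilde X\preceq\tilde Y$. It requires $\tilde X_{ij}=-C_{ij}$ for distinct $i,j\in S$ that are non-adjacent in $G-\mathcal I$. The result is lifted by replacing the block $Y_{SS}$ of $Y$ with $\tilde X+C$.

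The lifted matrix has Schur complement $\tilde X$, and $\Sigma_{SS}=\tilde Y^{-1}$, so lifting preserves feasibility and divergence. The reduced problem is thus (1)–(2) with one extra constraint: $D$ must vanish outside $S\times S$. If it is feasible, it has a unique minimiser. Its value is denoted $\operatorname{opt}_S(Y)$.

Write $B_r$ for the set of vertices within distance $r$ of $V_0$ in $G$. The deleted links together with their Markov blanket occupy $B_1$.

### C. Exact Problem Reduction

Define the sparsification hull by
$$H=\bigcup\{A: A\text{ is an atom of }G\text{ containing both ends of some link of }\mathcal I\}.\tag{3}$$
Theorem 2 in the Appendix shows that the reduction to $S$ returns $X^*$ for every $Y$ with graph $G$ if and only if $H\subseteq S$.

If $S$ omits even one vertex of $H$, some matrices with graph $G$ make the reduced problem infeasible. Others make it feasible but worse than the optimum by an arbitrarily large factor.

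The Markov blanket reduction is therefore valid for a graph exactly when $H\subseteq B_1$. If $G$ is chordal, each deleted link contributes only its endpoints and their *common* neighbours to $H$. In a tree, $H=V_0$, however large the blanket is.

### D. Approximate Problem Reduction

Suppose that $Y$ has condition number at most $\kappa$. Theorem 3 shows, for every graph, that the reduced problem on $B_r$ is feasible once $r+1\ge\frac\pi4\sqrt\kappa$. For $0<\epsilon\le1/8$, its value is within $\epsilon$ of the optimum once
$$r\ge\frac{\sqrt\kappa}{2}\log\frac{24\,\kappa^6m^3}{\epsilon},\qquad m=\big|B_{\lfloor\sqrt{2\kappa}\rfloor}\big|.\tag{4}$$
Only the divergence is approximate. The solution is exactly consistent and has the required zeros. When $\kappa$, $\epsilon$, $|\mathcal I|$ and the maximum degree are fixed, the size of this reduced problem is bounded independently of $n$.

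## IV. Example

Consider a loop of $n=2r+3$ states, with $r\ge1$. Let $L$ be the Laplacian of the path $1,\dots,n$, let $u=e_1+e_n$, and set
$$Y=L+uu^\top+sI,\qquad s\ge0,\qquad \mathcal I=\{\{1,n\}\}.\tag{5}$$
The set $B_r$ omits only the middle state $r+2$. For $r=1$ it is the Markov blanket reduction of
$$Y=\begin{bmatrix}2&-1&0&0&1\\-1&2&-1&0&0\\0&-1&2&-1&0\\0&0&-1&2&-1\\1&0&0&-1&2\end{bmatrix}+sI.$$

### A. Results

Theorem 4 solves the reduced problem for (5). At $s=0$ it is infeasible, contrary to Theorem 2 of [1]. For every $s>0$ it is feasible but not optimal, contrary to Theorem 1 of [1].

Each failure can be traced to one step of the original proofs. The multiplier $X^{-1}-Y^{-1}$ in [1, Eqn. 25] violates complementary slackness, since its inner product with $Y-X$ is positive whenever $X\ne Y$. The inequality in [1, Eqn. 50] needs a matrix with a zero diagonal block and a nonzero off-diagonal block to be positive semidefinite. The consistency guarantee of [1] is unaffected.

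The loop also shows that the radii in Section III-D are sharp, in the following senses.

- By Theorems 3(a) and 4(a), the least radius that guarantees feasibility for all problems with condition number at most $\kappa$ is $\frac\pi4\sqrt\kappa+O(1)$.
- Fix $\kappa\ge5$, one deleted link and a degree bound of at least two. By Theorems 3(b) and 4(c), as $\epsilon\to0$ the least radius that guarantees error $\epsilon$ lies between $\frac19-o(1)$ and $\frac12+o(1)$ times $\sqrt\kappa\log(1/\epsilon)$.

## V. Conclusion

Over all information matrices with a given graph, the states that an optimal conservative sparsification can alter are exactly those in the atoms holding the deleted links. This gives a reduction no larger than the Markov blanket on chordal graphs, and rules out any exact reduction of fixed radius on general graphs. A bounded condition number restores locality up to an exponentially small error. The best constant in the exponent, and whether $m$ in (4) can be replaced by $|\mathcal I|$, are left open.

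## Appendix

This appendix proves the four theorems used above. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $N(\cdot)$ for the open neighbourhood of a vertex or set. The *support* of $D\succeq0$ is $\{v:D_{vv}>0\}$.

Two properties of $f$ will be needed. Its gradient is $-\frac12\Lambda$, where $\Lambda=X^{-1}-\Sigma$, and $\Lambda\succeq0$ when $X\preceq Y$. Hence
$$0\prec X\preceq X'\preceq Y\quad\Longrightarrow\quad f(X')\le f(X).\tag{6}$$
Next, let $\Delta$ be symmetric with $\|X^{-1/2}\Delta X^{-1/2}\|_F\le\frac12$. Then $X+\Delta\succ0$. Since $\log(1+\nu)\ge\nu-\nu^2$ for $|\nu|\le\frac12$,
$$2f(X+\Delta)\le2f(X)-\langle\Lambda,\Delta\rangle+\|X^{-1/2}\Delta X^{-1/2}\|_F^2.\tag{7}$$

**Defining Linked Sets:** Fix a graph $F$ and a vertex $t$. For a vertex set $Z$ avoiding $t$, let $T(Z)$ be the component of $F-Z$ that contains $t$. We say that $Z$ *blocks* every vertex outside $T(Z)$, including its own vertices. A set $U$ avoiding $t$ is *linked* if no clique avoiding $t$ blocks all of $U$. A clique blocks itself, so a linked set has at least two vertices, and a linked pair is non-adjacent.

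Let $Z_1,Z_2$ avoid $t$. Write $T_i=T(Z_i)$, $\bar T_i=T_i\cup Z_i$ and $T=T(Z_1\cup Z_2)$. We use two facts.

**(F1)** *$N(T)$ lies in $(Z_1\cup Z_2)\cap\bar T_1\cap\bar T_2$, and it blocks every vertex blocked by $Z_1$ or $Z_2$.* This holds because $T\subseteq T_1\cap T_2$ and $T(N(T))=T$.

**(F2)** *Let a path run to $t$ from a vertex $w$ blocked by both sets, and let $z$ be its first vertex in $Z_1\cup Z_2$. If $z\in\bar T_1\cap\bar T_2$, then $z\in Z_1\cap Z_2$.* Indeed, if $z\notin Z_i$ then $z\in T_i$, and the initial part of the path would put $w$ in $T_i$.

**Lemma 1:** Every linked set contains a linked pair.

*Proof:* Let $U$ be a minimal linked set, and suppose it contains distinct vertices $u_1,u_2,u_3$. Choose a clique $K_i$ that blocks $U\setminus\{u_i\}$, for $i=1,2,3$.

For $i\ne j$, the set $N(T(K_i\cup K_j))$ blocks $U$ by (F1), so it is not a clique. It therefore contains some $c\in K_i\setminus K_j$ and some $d\in K_j\setminus K_i$. By (F1), $c\in T(K_j)$, so the clique $K_i$ lies in $T(K_j)\cup K_j$. Likewise $K_j\subseteq T(K_i)\cup K_i$. By (F2), $K_i\cap K_j$ blocks $U\setminus\{u_i,u_j\}$.

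The union of the three pairwise intersections thus blocks $U$. Each of its vertices lies in at least two of the $K_i$, so any two of them lie in a common $K_i$. The union is therefore a clique, which is a contradiction. ■

**Lemma 2:** Let $\{a,b\}$ be linked, and suppose that $U_a=N(a)\setminus N(b)$ and $U_b=N(b)\setminus N(a)$ are both nonempty. After possibly exchanging $a$ and $b$, there is an $x\in U_a\setminus\{t\}$ such that $\{a,b\}$ remains linked in the contraction $F/ax$. Here the merged vertex is called $a$.

*Proof:* Call $x\in U_a\setminus\{t\}$ *bad* if some clique of $F/ax$ blocks $\{a,b\}$. That clique must contain $a$, since otherwise it would be a blocking clique in $F$. It then omits $b$, which is not adjacent to the merged vertex.

So a bad $x$ gives a clique $K_x$ of $F$, each vertex of which is adjacent to $a$ or $x$, such that
$$Z_x=K_x\cup\{a,x\}\quad\text{satisfies}\quad b\notin\bar T_x,$$
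where $T_x=T(Z_x)$ and $\bar T_x=T_x\cup Z_x$. In particular, $b$ has no neighbour in $T_x$. Define bad vertices $y\in U_b\setminus\{t\}$ symmetrically, with $Z_y=K_y\cup\{b,y\}$ and $a\notin\bar T_y$.

If $t\in N(b)$, then any $x\in U_a$ differs from $t$ and is not bad, and we are done. The case $t\in N(a)$ is symmetric. We may therefore assume that $t\notin N(a)\cup N(b)$. Suppose that all vertices of $U_a\cup U_b$ are bad, and fix a clique for each.

Take any $x\in U_a$ and $y\in U_b$. Since $a$ has no neighbour in $T_y$ and $b$ has none in $T_x$,
$$x\in\bar T_y\Rightarrow x\in K_y,\qquad y\in\bar T_x\Rightarrow y\in K_x.\tag{8}$$
Let $T=T(Z_x\cup Z_y)$. By (F1), $N(T)$ blocks $\{a,b\}$ and contains neither vertex. By (F1) and (8), $N(T)\subseteq K_x\cup K_y$. It is not a clique, so it contains non-adjacent vertices $c\in K_x\setminus K_y$ and $d\in K_y\setminus K_x$. Again by (F1),
$$c\in T_y\cup\{y\},\qquad d\in T_x\cup\{x\}.$$

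Thus $d$ is not adjacent to $b$. As $d\in K_y$, it is adjacent to $y$. It follows that $c\ne y$, so $c\in T_y$. Symmetrically, $c$ is adjacent to $x$ and $d\in T_x$. Consequently
$$K_x\cup\{x\}\subseteq\bar T_y,\qquad K_y\cup\{y\}\subseteq\bar T_x.\tag{9}$$
By (8), $x\in K_y$ and $y\in K_x$. Since $x\in K_y$ is not adjacent to $b$, it is adjacent to $y$.

This holds for all $x$ and $y$. Hence $U_a\subseteq K_y$, $U_b\subseteq K_x$, and every vertex of $U_a$ is adjacent to every vertex of $U_b$. For one fixed choice of $x,y$, the set
$$K=U_a\cup U_b\cup(K_x\cap K_y)$$
is therefore a clique avoiding $t$.

Since $\{a,b\}$ is linked, there is a shortest path from $\{a,b\}$ to $t$ in $F-K$. Its second vertex $w$ is adjacent to both $a$ and $b$, so $w$ is blocked by both $Z_x$ and $Z_y$. From $w$ onwards the path avoids $a,b,x,y$, so its first vertex in $Z_x\cup Z_y$ lies in $K_x\cup K_y$. By (9) and (F2), that vertex lies in $K_x\cap K_y\subseteq K$. This is a contradiction. ■

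**Theorem 1:** Let $ab$ be an edge and $t$ a vertex of a graph $G$. The cone $\mathcal P(G)$ has an extreme matrix $D$ with $D_{ab}\ne0$ and $D_{tt}\ne0$ if and only if $a,b,t$ lie in a common atom. Moreover, the support of every extreme matrix is prime.

*Proof Outline:* Primeness is the known splitting along clique separators [13], [14], and it gives the forward implication. The converse is an induction that either deletes a dominated vertex, using Lemma 1, or contracts an edge, using Lemma 2.

*Proof:*

*Show that supports are prime:* Let $D$ be extreme with support $A$. Suppose that, for some clique $K$, the set $A\setminus K$ splits into nonempty parts $A_1,A_2$ with no edge between them. Write $D$ as the Gram matrix of vectors $g_v$. Let $D_1$ be the Gram matrix of their orthogonal projections onto $\operatorname{span}\{g_v:v\in A_1\}$.

Then $0\preceq D_1\preceq D$. The rows of $D_1$ agree with those of $D$ on $A_1$, and they vanish on $A_2$ and outside $A$. All remaining entries lie in $K\times K$. So $D_1$ and $D-D_1$ both belong to $\mathcal P(G)$, while $D_1$ is not a multiple of $D$. This contradicts extremality.

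*Set up the converse:* Let $a,b,t$ lie in an atom $A$. If $t\in\{a,b\}$, take $D=(e_a+e_b)(e_a+e_b)^\top$. Otherwise let $F=G-ab$. A clique $K$ of $F$ that avoids $t$ misses $a$ or $b$, and $G[A\setminus K]$ is connected. A shortest path in it from $t$ to $\{a,b\}$ does not use the edge $ab$. Hence $\{a,b\}$ is linked in $F$.

We prove by induction on the number of vertices that, whenever $\{a,b\}$ is linked in a graph $F$, the cone $\mathcal P(F+ab)$ has an extreme matrix with $D_{ab}D_{tt}\ne0$. Such a matrix exists exactly when $\mathcal P(F+ab)$ differs from its subcone
$$\mathcal C(F)=\mathcal P(F)+\mathcal P(F+ab-t).\tag{10}$$
This subcone is closed, because positive semidefinite summands are bounded by their sum.

*Case 1: $t$ is adjacent to both $a$ and $b$.* Take $D=vv^\top$ with $v=e_a+e_b+e_t$.

*Case 2: Case 1 fails, and one of $N(a),N(b)$ contains the other.* Say $N(b)\subseteq N(a)$, so that $t\notin N(b)$.

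We first show that $N(b)$ is linked in $F-b$. A clique $K$ that blocks $N(b)$ in $F-b$ also blocks $N(b)\cup\{b\}$ in $F$. Then $a\in T(K)$, since $\{a,b\}$ is linked. The vertices of $N(b)$ are blocked and adjacent to $a$, so they lie in $K$. But then $N(b)\cup\{a\}$ is a clique that blocks $\{a,b\}$, which is a contradiction.

By Lemma 1, some pair $c,d\in N(b)$ is linked in $F-b$. By induction, $\mathcal P(F-b+cd)$ has an extreme matrix $D'$ with $D'_{cd}D'_{tt}\ne0$. Put $v=e_b+e_c-D'_{cd}e_d$. The $cd$ entry of $D'+vv^\top$ cancels, so this matrix belongs to $\mathcal P(F+ab)$. Write it as a sum of extreme matrices of that cone, and choose a term $D$ with $D_{tt}>0$.

Suppose that $D_{bb}=0$. The quadratic forms of $D$ and $D'$ then ignore coordinate $b$. That coordinate of any vector $z$ can be adjusted to make $v^\top z=0$, so $D\preceq D'+vv^\top$ gives $D\preceq D'$. Both $D$ and $D'-D$ now lie in $\mathcal P(F-b+cd)$, so $D$ is a positive multiple of $D'$. This is impossible because $D_{cd}=0$. Hence $D_{bb}>0$.

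Since $N(b)\subseteq N(a)$, the map
$$D\mapsto(I+\tau e_ae_b^\top)\,D\,(I+\tau e_be_a^\top)$$
is a linear automorphism of $\mathcal P(F+ab)$ for every real $\tau$. It preserves extremality and $D_{tt}$, and it replaces $D_{ab}$ by $D_{ab}+\tau D_{bb}$. A suitable $\tau$ makes this entry nonzero.

*Case 3: neither neighbourhood contains the other.* Take $x$ from Lemma 2 and let $F'=F/ax$. Let $\Pi$ be the matrix with $\Pi e_x=e_a$ and $\Pi e_v=e_v$ for $v\ne x$. Because $x\ne t$ and $x\notin N(b)$, the map $D\mapsto\Pi D\Pi^\top$ sends $\mathcal C(F)$ into $\mathcal C(F')$.

Every positive definite $D'\in\mathcal P(F'+ab)$ is the image of a member of $\mathcal P(F+ab)$. To see this, assign each off-diagonal entry $D'_{av}$ to an existing edge $av$ or $xv$, and copy the other entries. This gives a symmetric $D_0$ with the required zeros and with $\Pi D_0\Pi^\top=D'$. The form $D_0$ is positive definite on the hyperplane $z_a=z_x$. Hence $D_0+\lambda(e_a-e_x)(e_a-e_x)^\top\succ0$ for large $\lambda$, and this matrix has the same image.

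If $\mathcal P(F+ab)=\mathcal C(F)$, the closed cone $\mathcal C(F')$ would therefore contain all of $\mathcal P(F'+ab)$. That contradicts the induction hypothesis. ■

**Theorem 2:** Fix a graph $G$, a nonempty set of links $\mathcal I$, and a set $S$ with $V_0\subseteq S\subseteq V$. Let $Y$ range over the positive definite matrices with graph $G$. The following are equivalent.

1. $S$ contains the hull $H$ defined in (3).
2. For every $Y$, the reduced problem on $S$ is feasible and returns $X^*$.
3. For every $Y$, the reduced problem on $S$ is feasible.
4. There is a finite $c$ such that $\operatorname{opt}_S(Y)\le c\operatorname{opt}(Y)$ whenever the reduced problem is feasible.

*Proof Outline:* Extreme parts of the discarded information that touch no deleted link can be restored, which confines the optimum to $H$. Conversely, Theorem 1 gives an infeasible instance, and the reduced value diverges at the boundary of feasibility.

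*Proof:*

*Show that 1 implies 2:* Write $D^*=Y-X^*$ as a sum of extreme matrices of $\mathcal P(G)$. Let $D'$ be the sum of those terms that are nonzero on some link of $\mathcal I$. By Theorem 1, $D'$ is supported in $H$. It agrees with $Y$ on $\mathcal I$, and $0\preceq D'\preceq D^*$. So $Y-D'$ is feasible. By (6) and uniqueness, $Y-D'=X^*$.

Statement 2 clearly implies 3 and 4. For the rest of the proof suppose that 1 fails. Choose $t\in H\setminus S$ and a link $ab\in\mathcal I$ that shares an atom with $t$.

*Show that 3 fails:* If the reduced problem is feasible, then $Y=X+D$ with $X\in\mathcal P(G-ab)$ and $D\in\mathcal P(G-t)$. That is, $Y\in\mathcal C(G-ab)$. By Theorem 1 this is a proper closed subcone of $\mathcal P(G)$. Positive definite matrices with graph $G$ are dense in $\mathcal P(G)$, so one of them, $Y_0$, lies outside it.

*Show that 4 fails:* Let $Y_\lambda=Y_0+\lambda I$ for $\lambda\ge0$. Each of these has graph $G$. The reduced problem is feasible when some $D\in\mathcal P(G[S])$ that agrees with $Y_0$ on $\mathcal I$ satisfies $D\prec Y_\lambda$. A sum of rank-one matrices, one on each deleted link, does this for large $\lambda$. The condition is open and monotone in $\lambda$, so the feasible values form an interval $(\lambda_0,\infty)$ with $\lambda_0\ge0$.

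As $\lambda\downarrow\lambda_0$, we have $\operatorname{opt}_S(Y_\lambda)\to\infty$. Otherwise a sequence of reduced minimisers would be bounded and have determinants bounded away from zero. A subsequence would then converge to a feasible point at $\lambda_0$. Meanwhile $\operatorname{opt}(Y_\lambda)$ stays bounded, because $\lambda_{\min}(Y_0)I$ is always feasible for the full problem. ■

**Theorem 3:** Let $Y\succ0$ have any graph and condition number at most $\kappa$. Let $\mathcal I$ be a nonempty set of its links, and let $r\ge0$ be an integer.

(a) If $(\kappa-1)\sin^2\frac{\pi}{4r+4}<1$, the reduced problem on $B_r$ is feasible.

(b) If $0<\epsilon\le\frac18$ and (4) holds, it is feasible and $\operatorname{opt}_{B_r}(Y)\le\operatorname{opt}(Y)+\epsilon$.

*Proof Outline:* A cosine cutoff gives a feasible point, and comparison with this point keeps $X^*$ away from singularity. Rescaling single states gives an identity that forces the discarded information to decay. Truncating it then costs little.

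*Proof:* Scale so that $I\preceq Y\preceq\kappa I$, which changes no divergence. Let $\ell(v)=\min\{\operatorname{dist}(v,V_0),r+1\}$. This function changes by at most one along an edge. Let $Y_\times$ keep the entries of $Y$ with $\ell(i)\ne\ell(j)$ and be zero elsewhere. With $P=\operatorname{diag}((-1)^{\ell(v)})$ we have $Y_\times=\frac12(Y-PYP)$, so
$$\|Y_\times\|\le(\kappa-1)/2.\tag{11}$$

*Show feasibility:* Put $\theta=\pi/(2r+2)$, $\chi=\operatorname{diag}(\cos\theta\ell(v))$ and $\eta=\operatorname{diag}(\sin\theta\ell(v))$. The matrix $D^{(r)}=\chi(Y-I)\chi$ lies in $\mathcal P(G)$, is supported in $B_r$, and agrees with $Y$ on $\mathcal I$. Comparing entries and using (11) gives
$$Y-D^{(r)}=I+\eta(Y-I)\eta+(1-\cos\theta)Y_\times\succeq\Big(1-(\kappa-1)\sin^2\frac\theta2\Big)I.\tag{12}$$
This proves (a).

*Bound the optimum:* From now on let $X=X^*$, $D=Y-X$, $\Lambda=X^{-1}-\Sigma$ and $J=\langle\Lambda,D\rangle$. Suppose that $D'\in\mathcal P(G)$ agrees with $Y$ on $\mathcal I$. A small step from $D$ towards $D'$ is feasible because $X\succ0$. Optimality therefore gives
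$$J\le\langle\Lambda,D'\rangle.\tag{13}$$

Take $D'=D^{(r_0)}$ with $r_0=\lfloor\sqrt{2\kappa}\rfloor$. Its rank is at most $m$. By (12),
$$Y-D'\succeq(1-\pi^2/32)I\succeq Y/(2\kappa).$$
So $Y^{-1/2}D'Y^{-1/2}$ has at most $m$ nonzero eigenvalues, each at most $1-\frac1{2\kappa}$.

Let $\mu_1\ge\dots\ge\mu_n\ge1$ be the eigenvalues of $Y^{1/2}X^{-1}Y^{1/2}$. Then $J=\sum_k(\mu_k+\mu_k^{-1}-2)$, and (13) yields
$$J\le\Big(1-\frac1{2\kappa}\Big)\sum_{k\le m}(\mu_k-1)\le\Big(1-\frac1{2\kappa}\Big)(J+m).$$
Thus $J\le(2\kappa-1)m$. Also $\mu_1\le J+2$ and $m\ge2$. Writing $\beta=2\kappa m$, we obtain
$$J\le\beta,\qquad X^{-1}\preceq\beta I.\tag{14}$$

*Show decay:* For $v\notin V_0$, apply (13) to $D'=(I+\sigma e_ve_v^\top)D(I+\sigma e_ve_v^\top)$. Letting $\sigma$ tend to zero from either side gives
$$(\Lambda D)_{vv}=0\qquad\text{for all }v\notin V_0.\tag{15}$$
Let $M=\Lambda X\Lambda\succeq0$. Since $D=X\Lambda Y=Y\Lambda X$, we have $\Lambda D=MY$.

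Put $\gamma=\kappa^{-1/2}$ and $W=\operatorname{diag}(e^{\gamma\ell(v)})$. The weights equal one on $V_0$, so (15) gives
$$J=\operatorname{tr}(W^2MY)=\operatorname{tr}\big((WMW)(W^{-1}YW)\big).$$
The symmetric part of $W^{-1}YW$ is $Y+(\cosh\gamma-1)Y_\times$. By (11) and $\cosh\gamma-1\le\gamma^2$, it is at least $\frac12I$. Hence $\operatorname{tr}(WMW)\le2\beta$, and
$$\sum_{\ell(v)\ge r}M_{vv}\le\rho,\qquad\text{where }\rho=2\beta e^{-2\gamma r}.\tag{16}$$

*Truncate:* Let $Q$ and $Q'$ be the coordinate projections onto $V\setminus B_r$ and $\{v:\ell(v)\ge r\}$ respectively. Inequality (16) says that $\|Q'\Lambda X^{1/2}\|_F^2\le\rho$. Sparsity gives $QY=QYQ'$, so $QD=QYQ'\Lambda X$. Using $X\preceq\kappa I$ and (14),
$$\|QD\|_F^2\le\kappa^3\rho,\qquad\|Q\Lambda\|_F^2\le\beta\rho.$$
Condition (4) gives
$$\beta^2\kappa^3\rho=16\kappa^6m^3e^{-2\gamma r}\le\tfrac23\epsilon.$$

Let $\Delta=QD+DQ-QDQ$, so that $X+\Delta=Y-(I-Q)D(I-Q)$. Since $\|\Delta\|_F^2\le2\|QD\|_F^2$,
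$$\|X^{-1/2}\Delta X^{-1/2}\|_F^2\le2\beta^2\kappa^3\rho\le\tfrac43\epsilon<\tfrac14.$$
Thus $X+\Delta\succ0$, and it is feasible for the reduced problem on $B_r$. By (15), the terms $QD$ and $DQ$ are orthogonal to $\Lambda$. Therefore
$$-\langle\Lambda,\Delta\rangle=\langle\Lambda,QDQ\rangle\le\|Q\Lambda\|_F\|QD\|_F\le\sqrt{\beta\kappa^3}\,\rho\le\tfrac23\epsilon.$$
Substituting these two bounds into (7) gives $f(X+\Delta)\le f(X)+\epsilon$. ■

**Theorem 4:** Consider the loop (5), with $r\ge1$ and $n=2r+3$.

(a) If $s=0$, then $Y\succ0$ has condition number $1/\sin^2\frac{\pi}{4r+6}$, and the reduced problem on $B_r$ is infeasible.

(b) If $s>0$, the reduced problem on $B_r$ returns $L+sI$, which is not $X^*$.

(c) If $\kappa\ge5$ and $s=4/(\kappa-1)$, then $Y$ has condition number at most $\kappa$, and
$$\operatorname{opt}_{B_r}(Y)-\operatorname{opt}(Y)\ge\frac{e^{-9(r+1)/\sqrt\kappa}}{8\kappa^2(2r+3)^4}.$$

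*Proof Outline:* The reduced problem lives on a path and is solved by symmetry. A matrix spread around the whole loop then gives a descent direction.

*Proof:* We have $L+uu^\top=2I-O-O^\top$, where $O$ is a signed cyclic shift with characteristic polynomial $\lambda^n+1$. The eigenvalues of $Y$ are therefore
$$s+4\sin^2\frac{(2k-1)\pi}{2n},\qquad k=1,\dots,n.$$
As $n$ is odd, this gives both claims about the condition number.

*Solve the reduced problem:* Suppose it is feasible, and let $D$ be the information discarded at its optimum. The graph $G[B_r]$ is a path, so its prime sets have at most two vertices. The first step of the proof of Theorem 2, applied in $\mathcal P(G[B_r])$, shows that $D$ is supported on $\{1,n\}$.

By uniqueness, $D$ is invariant under the reflection $k\mapsto n+1-k$. Since $D_{1n}=1$, it follows that $D_{11}=D_{nn}\ge1$, and so $D\succeq uu^\top$. Hence $Y-D\preceq L+sI$.

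For $s=0$ this contradicts $Y-D\succ0$, which proves (a). For $s>0$, the matrix $X_0=L+sI$ is feasible, and by (6) it is the reduced optimum.

*Construct a descent direction:* Define $\omega>0$ by $2\cosh\omega=2+s$, and let $z_k=\cosh(\omega(k-r-2))\ge1$. The vector $X_0z$ vanishes at the interior vertices and has equal end entries. So $w=X_0^{-1}u$ is a multiple of $z$. With $p=u^\top w>0$, the Sherman-Morrison formula gives
$$\Lambda=X_0^{-1}-Y^{-1}=\frac{ww^\top}{1+p}.$$

Let $g_k=e_k/z_k-e_{k+1}/z_{k+1}$ for $1\le k<n$. These vectors are orthogonal to $z$ and sum to $(e_1-e_n)/z_1$. Define
$$\Gamma=(n-1)z_1^2\sum_{k<n}g_kg_k^\top-(e_1-e_n)(e_1-e_n)^\top.$$
By the Cauchy-Schwarz inequality, $\Gamma\succeq0$. Thus $\Gamma\in\mathcal P(G)$, and also $\Gamma_{1n}=1$ and $\Gamma w=0$.

For $0<\delta\le1$ put $\Delta=\delta(uu^\top-\Gamma)$. Then
$$X_0+\Delta=Y-\big((1-\delta)uu^\top+\delta\Gamma\big)$$
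is feasible for the full problem whenever it is positive definite. Moreover $\langle\Lambda,\Delta\rangle=\delta p^2/(1+p)>0$. Taking $\delta$ small in (7) proves (b).

*Bound the gap:* In case (c) we have $4/\kappa\le s\le5/\kappa\le1$. By the Cauchy-Schwarz inequality,
$$p\ge\frac{(u^\top u)^2}{u^\top X_0u}=\frac2{1+s}\ge1,$$
so $\langle\Lambda,\Delta\rangle\ge\delta/2$. Also $\|uu^\top-\Gamma\|_F\le2+\operatorname{tr}\Gamma\le2n^2z_1^2$ and $X_0\succeq sI$. Hence
$$\|X_0^{-1/2}\Delta X_0^{-1/2}\|_F\le\delta h,\qquad\text{where }h=2n^2z_1^2/s.$$
Choosing $\delta=1/(4h^2)$ in (7) gives
$$f(X_0)-\operatorname{opt}(Y)\ge\frac1{32h^2}=\frac{s^2}{128\,n^4z_1^4}\ge\frac1{8\kappa^2n^4z_1^4}.$$
Finally, $z_1\le e^{\omega(r+1)}$ and $4\omega\le4\sqrt s\le9/\sqrt\kappa$. This proves (c). ■
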